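# Archetypal Analysis with Relative Error in Near-Linear Time, for a Fixed Number of Near-Convex Archetypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Archetypal analysis fits a polytope with $k$ vertices, the archetypes, inside the convex hull of $n$ points in $\mathbb R^d$. The coresets of Mair and Brefeld approximate its objective up to a fraction of the variance, which can be far larger than the optimal error. We obtain relative error by allowing an arbitrarily small violation of convexity. For fixed $k$ and fixed $\varepsilon,\delta>0$, a randomized algorithm with running time $nd\,(\log n)^{O(k)}$ in the real RAM model finds $k$ archetypes whose error is at most $1+\varepsilon$ times the optimum. Each archetype is an affine combination of data points with total negative weight at most $\delta$. No assumption is made on the data. The algorithm builds a coreset whose size is polylogarithmic in $n$ and independent of $d$, and which replaces the data both in the objective and in the constraint. Lower bounds show that, for $k\ge3$, a subset preserving the objective on all queries needs some relaxation to be this small. They also show that the constraint cannot in general be represented by so few original data points.

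## 1 Introduction

Archetypal analysis (Cutler and Breiman, 1994) describes each observation as a mixture of $k$ archetypes, which must in turn be mixtures of observations. The data therefore enter the problem twice: they define the objective, and their convex hull is the feasible region.

The problem is not convex. Alternating methods (Mørup and Hansen, 2012; Chen et al., 2014) and seeding rules (Mair and Sjölund, 2023) come without a bound on the ratio to the global optimum; see Alcacer et al. (2025) for a survey. Han et al. (2021) reduce the problem provably when the data are nearly low-dimensional and their hull is close to a polytope with few vertices. For related factorizations, Arora et al. (2012) and Bhaskara et al. (2025) give algorithms whose error bound scales with the norm of the data, or whose running time has an exponent that grows with $k$.

Mair and Brefeld (2019) introduced coresets for archetypal analysis by sampling points according to their squared distance from the mean. Two obstacles separate this from an approximation algorithm. First, the error is proportional to the variance, so the bound says little when the model fits well. Second, good archetypes need not lie in the hull of the sample. For example, spread $n-3$ points evenly over the corners of a square and add the vertices of a surrounding triangle. Three archetypes fit these data exactly. A sample of size $o(n)$ is likely to miss the three vertices, and every triangle inside the square leaves a constant fraction of the variance unexplained.

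We overcome both obstacles by letting an archetype have negative coefficients of total weight at most $\delta$. In every direction, it then exceeds the data by at most $\delta$ times their range. Similar relaxations were proposed for modeling reasons by Mørup and Hansen (2012) and, as *near-convex archetypal analysis*, by De Handschutter et al. (2019).

Our results, for fixed $k\ge2$ and $\varepsilon>0$, are the following.

- (i) A weighted subset of about $\delta^{-(k-2)/2}\log n$ points preserves the objective of every query up to a factor $1+\varepsilon$ and an inflation of the query by $1+\delta$. For large $n$, this size is optimal up to factors polynomial in $\log(1/\delta)$ and $\log\log n$.
- (ii) For fixed $\delta$, the feasible region can be replaced by $O((\log n)^k)$ averages of data points, at the price of negative weight $\delta$. If only original points are allowed and $\delta$ is small, $\Omega(\sqrt n)$ of them can be necessary already for $k=3$.
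- (iii) Our main result combines the two. For fixed $\delta$, it finds in near-linear time $k$ archetypes with negative weight at most $\delta$ and error at most $1+\varepsilon$ times the optimum. To our knowledge, no earlier algorithm achieves relative error on arbitrary data in near-linear time, with or without relaxation.

## 2 Preliminaries

### 2.1 Archetypal Analysis

Let $\mathcal X$ be a multiset of $n\ge3$ points in $\mathbb R^d$, written as the rows of a matrix $X$. We translate the mean to the origin and put $\operatorname{Var}(\mathcal X)=\|X\|_F^2$. The Euclidean norm is $|\cdot|$. A *query* is a tuple $Q=(z_1,\dots,z_k)$ of points in $\mathbb R^d$, and $d(x,Q)$ is the distance from $x$ to $\operatorname{conv}(Q)$. For a finite set $\mathcal Y$ with weights $w\ge0$, let

$$\phi_{\mathcal Y}(Q)=\sum_{y\in\mathcal Y}w(y)\,d(y,Q)^2 .$$

The points of $\mathcal X$ have weight one. If $Z$ has rows $z_j$, then $\phi_{\mathcal X}(Q)$ is the minimum of $\|X-AZ\|_F^2$ over row-stochastic $A$. For $\tau\ge0$ define

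$$\operatorname{conv}_\tau(\mathcal Y)=(1+\tau)\operatorname{conv}(\mathcal Y)-\tau\operatorname{conv}(\mathcal Y),\qquad \mathrm{OPT}_\tau(\mathcal Y)=\min_{Q\subset\operatorname{conv}_\tau(\mathcal Y)}\phi_{\mathcal Y}(Q).$$

The set $\operatorname{conv}_\tau(\mathcal Y)$ consists of the affine combinations with total negative weight at most $\tau$. Ordinary archetypal analysis is the case $\tau=0$.

The *inflation* $Q^\delta$ has vertices $(1+\delta)z_j-\delta\bar z$, where $\bar z=\frac1k\sum_jz_j$.

**Lemma 1.** *We have $\operatorname{conv}(Q)\subset\operatorname{conv}_{\delta/k}(Q)\subset\operatorname{conv}(Q^\delta)$. If $Q\subset\operatorname{conv}_\tau(\mathcal Y)$ with $\tau\le2$, then $Q^\delta\subset\operatorname{conv}_{\tau+5\delta}(\mathcal Y)$.*

*Proof.* An affine combination of $Q$ with coefficients $a_j\ge-\delta/k$ equals the convex combination of $Q^\delta$ with coefficients $(a_j+\delta/k)/(1+\delta)$. A vertex of $Q^\delta$ has negative weight at most $(1+\delta)\tau+\delta(1+\tau)\le\tau+5\delta$. $\square$

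### 2.2 Coresets

A standard coreset is a weighted subset $\mathcal C$ with $|\phi_{\mathcal C}(Q)-\phi_{\mathcal X}(Q)|\le\varepsilon\phi_{\mathcal X}(Q)$ for all $Q$. Mair and Brefeld (2019) replace the right-hand side by $\varepsilon\operatorname{Var}(\mathcal X)$ and consider queries whose hull contains the mean. We keep the relative error and allow an inflation.

**Definition 1.** *A weighted subset $\mathcal C$ of $\mathcal X$ is an $(\varepsilon,\delta)$-inflation-coreset if every query $Q$ satisfies*

$$\phi_{\mathcal C}(Q^\delta)\le(1+\varepsilon)\phi_{\mathcal X}(Q)\qquad\text{and}\qquad\phi_{\mathcal X}(Q^\delta)\le(1+\varepsilon)\phi_{\mathcal C}(Q).$$

The feasible region needs a summary of its own.

**Definition 2.** *A family of finite subsets of $\operatorname{conv}(\mathcal X)$, called blocks, is an $(\varepsilon,\delta,\tau)$-dictionary if, for every query $Q\subset\operatorname{conv}_\tau(\mathcal X)$, some block $W$ admits a query $Q'\subset\operatorname{conv}_{\tau+\delta}(W)$ with $\phi_{\mathcal X}(Q')\le(1+\varepsilon)\phi_{\mathcal X}(Q)$.*

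Throughout, $k\ge2$, $\varepsilon,\delta\in(0,\frac12]$ and $\tau\in[0,1]$. We set $\eta=\varepsilon/c_0$ for a large absolute constant $c_0$. Constants in $O(\cdot)$ are absolute, except for a dependence on any subscripts. Running times refer to a randomized real RAM that can extract real roots of polynomials whose degree is bounded in terms of $k$ and $\varepsilon$.

## 3 Coreset Construction

Let $\Lambda$ be the squared Frobenius error of the best rank-$(k-1)$ approximation of $X$. Every query lies in an affine subspace of dimension at most $k-1$, so

$$\phi_{\mathcal X}(Q)\ge\Lambda\quad\text{for all }Q.\tag{1}$$

Put $r=k-1+\lceil k/\eta^2\rceil$. In time $O(ndr)$ we compute orthogonal projections $\Pi'$ and $\Pi$, of ranks at most $k-1$ and $r$, with the range of $\Pi'$ inside that of $\Pi$ (Appendix A). With $R=X(I-\Pi)$ and $\rho(x)=|x-x\Pi'|$, they satisfy

$$\|R\|_2^2\le\eta^2\Lambda/k,\qquad \Lambda':=\sum_{x\in\mathcal X}\rho(x)^2\le2\Lambda.\tag{2}$$

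The next lemma is the projection argument of Feldman et al. (2013) and Cohen et al. (2015).

**Lemma 2.** *Let $Y$, $A$, $Z$ be matrices of sizes $m\times d$, $m\times k$, $k\times d$, and let $R_Y=Y(I-\Pi)$. Then*

$$\Big|\|Y-AZ\|_F^2-\|Y\Pi-AZ\|_F^2-\|R_Y\|_F^2\Big|\le\eta\|Y\Pi-AZ\|_F^2+\frac k\eta\|R_Y\|_2^2 .$$

*Proof.* The left-hand side is $2|\langle M,R_Y\rangle|$ for $M=(Y\Pi-AZ)(I-\Pi)$. The matrix $M$ has rank at most $k$, so this is at most $2\sqrt k\,\|M\|_F\|R_Y\|_2$. Now use $2ab\le\eta a^2+b^2/\eta$. $\square$

**The objective.** A subset $L$ of a finite set $\mathcal Y$ is a *$\zeta$-kernel* if, in every direction, its support function falls short of that of $\mathcal Y$ by at most $\zeta$ times the width of $\mathcal Y$. For $\zeta\le\frac14$, every width of $\mathcal Y$ is then at most twice that of $L$. Comparing support functions gives $\mathcal Y\subset\operatorname{conv}_{2\zeta}(L)$.

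Algorithm 1 peels kernels off the projected data and favors the outer layers. Varadarajan and Xiao (2012a,b) used peeling and projection to bound sensitivities in projective clustering. In our setting a layer only controls distances to the *inflated* query, which requires a different analysis.

---
**Algorithm 1** Inflation-coreset

1. For $i=1,2,\dots$, until no points remain, remove a set $L_i$ of $O_k(\delta^{-(k-2)/2})$ points whose image under $\Pi'$ is a $\frac{\delta}{2k}$-kernel of the image of the remaining points.
2. For $x\in L_i$ set $s(x)=1/i+\rho(x)^2/\Lambda'$, with $0/0=0$. Let $S=\sum_xs(x)$.
3. Draw $m=\lceil c_1k^3\eta^{-4}S\log(2S)\rceil$ points independently with probabilities $s(x)/S$, where $c_1$ is a large absolute constant. Give each the weight $S/(m\,s(x))$.

---

**The constraint.** Lemma 2 lets us project the points being fitted, but it does not let us project the archetypes. For $Z=BX$, the error still contains the term $\|ABR\|_F^2$. A small residual in an archetype may be paid by $n$ points, and residuals of different archetypes may cancel. We therefore keep $BX\Pi$ exactly and control the residuals in the eigenbasis of $A^\top A$.

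Unless $R=0$, rescale the data so that $\|R\|_F=1$. Let $E\subset\mathbb R^n$ be the column space of $[\mathbf 1,\,X\Pi]$, and let $q=\dim E\le r+1$. Let $\mathcal M$ be the set of integer powers of $1+\eta$ in $[\eta/k,\,4n]$. For $\omega\in\mathcal M$ and a row vector $c\in\mathbb R^n$, define

$$\|c\|_{(\omega)}=\|c\|_1+\sqrt\omega\,|cR|.$$

**Lemma 3.** *Let $\Gamma=q^2\,11^q$. For all $\omega\in\mathcal M$ we can compute $D_\omega\in\mathbb R^{q\times n}$ and $U_\omega\in\mathbb R^{n\times q}$ with the following properties:*

1. *The columns of $U_\omega$ span $E$ and have Euclidean norm at most $3\Gamma\sqrt n$.*
2. *$D_\omega U_\omega=I$, and every row of $D_\omega$ has $\|\cdot\|_{(\omega)}$-norm at most $1$.*
3. *$\|cU_\omega\|_1\le\Gamma\|c\|_{(\omega)}$ for all $c$.*

*The computation takes time $O_{k,\varepsilon}(nd(\log n)^{O(1)})$ and succeeds with probability at least $0.99$.*

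The rows of $D_\omega$ form an approximate barycentric spanner in the sense of Awerbuch and Kleinberg (2004). They let us repair a small error in the projection of an archetype while adding little negative weight and little residual.

---
**Algorithm 2** Dictionary

Set $H=9\sqrt{kq}/(\eta\delta)$ and $\xi=\eta/(5kH)$. Enumerate all choices of

- $\hat V$ in a $\xi$-net of the orthogonal $k\times k$ matrices, in operator norm,
- $\omega_1,\dots,\omega_k\in\mathcal M$,
- $t_1,\dots,t_k$ in a $\xi$-net of the ball of radius $4\sqrt k\,\Gamma$ in $\mathbb R^q$.

For each choice:

1. Apply the coordinate descent of Lemma 4 (Appendix A), with $\beta=\eta/(14k)$, to the following function of $P,N\in\mathbb R_{\ge0}^{k\times n}$, where $c_j$ is row $j$ of $\hat V^\top(P-N)$:
$$f(P,N)=\sum_j\omega_j|c_jR|^2+H^2\Big(\sum_j|c_jU_{\omega_j}-t_j|^2+|P\mathbf 1-(1+\tau)\mathbf 1|^2+|N\mathbf 1-\tau\mathbf 1|^2\Big).\tag{3}$$
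2. Collect the rows of $P$ and $N$, and the positive and negative parts of the rows of $D_{\omega_1},\dots,D_{\omega_k}$. Output the block of points $vX/\|v\|_1$, for all nonzero vectors $v$ in this collection.

---

### 3.1 Analysis

The first two theorems describe the two summaries. All remaining proofs are in the supplementary material.

**Theorem 1.** *With probability at least $0.97$, Algorithm 1 returns an $(\varepsilon,\delta)$-inflation-coreset. Its size is $O(k^3\varepsilon^{-4}S\log(2S))$, where $S=O_k(\delta^{-(k-2)/2}\log n)$.*

**Theorem 2.** *With probability at least $0.98$, Algorithm 2 returns an $(\varepsilon,\delta,\tau)$-dictionary. It has $O_{k,\varepsilon}(\delta^{-O(k^2/\varepsilon^2)}(\log n)^k)$ blocks, each with $O(k^2/\varepsilon^2)$ points.*

Adding the dictionary points to the coreset with weight zero gives a small instance that can be solved without the original data. This is our main result.

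**Theorem 3.** *Let $k\ge2$, $\varepsilon,\delta\in(0,\frac12]$ and $\tau\in[0,1]$. There is a randomized algorithm that runs on any data set $\mathcal X$ in time*

$$O_{k,\varepsilon}\Big(\delta^{-O(k^4/\varepsilon^2)}\;nd\,(\log n)^{O(k)}\Big)\tag{4}$$

*and, with probability at least $0.9$, returns both of the following.*

*(a) A set $\mathcal K\subset\operatorname{conv}(\mathcal X)$ of $O_{k,\varepsilon}(\delta^{-O(k^2/\varepsilon^2)}(\log n)^k)$ points with nonnegative weights. For every $\alpha\ge1$ and every query $Q\subset\operatorname{conv}_{\tau+\delta/2}(\mathcal K)$ with $\phi_{\mathcal K}(Q)\le\alpha\,\mathrm{OPT}_{\tau+\delta/2}(\mathcal K)$,*

$$Q^{\delta/12}\subset\operatorname{conv}_{\tau+\delta}(\mathcal X)\qquad\text{and}\qquad\phi_{\mathcal X}(Q^{\delta/12})\le\alpha(1+\varepsilon)\,\mathrm{OPT}_\tau(\mathcal X).$$

*(b) A query $Q\subset\operatorname{conv}_{\tau+\delta}(\mathcal X)$, together with its coefficients, such that*

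$$\phi_{\mathcal X}(Q)\le(1+\varepsilon)\,\mathrm{OPT}_\tau(\mathcal X).$$

For $\tau=0$, the benchmark is the optimum of ordinary archetypal analysis. The gap $\delta$ between the constraint on the output and the constraint on the benchmark can be closed in two ways.

**Corollary 1.** *Let $\gamma\in(0,\frac12]$. Each of the following can be done with probability at least $0.9$.*

*(a) In time (4), with $1/\delta$ replaced by $1/\gamma$, we can find $Q\subset\operatorname{conv}(\mathcal X)$ with $\phi_{\mathcal X}(Q)\le(1+\varepsilon)\mathrm{OPT}_0(\mathcal X)+\gamma n\operatorname{diam}(\mathcal X)^2$.*

*(b) Suppose $0<\operatorname{Var}(\mathcal X)\le\Delta\,\mathrm{OPT}_1(\mathcal X)$ for a known $\Delta$. For every $\tau\in[0,1]$ outside a data-dependent set of measure at most $\gamma$, we can find $Q\subset\operatorname{conv}_\tau(\mathcal X)$ with $\phi_{\mathcal X}(Q)\le(1+\varepsilon)\mathrm{OPT}_\tau(\mathcal X)$. The time is (4), with $1/\delta$ replaced by $\ln(e\Delta)/\gamma$.*

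By (1), one may take $\Delta=\operatorname{Var}(\mathcal X)/\Lambda$ when $\Lambda>0$.

### 3.2 Complexity Analysis

To peel the layers in Algorithm 1, we follow Agarwal et al. (2004) and store the projected points in a balanced binary tree. Each node keeps a kernel, of accuracy $\Theta(\delta/(k\log n))$, of the union of its children's kernels. Taking unions preserves accuracy, and errors add along a path. A further $\frac{\delta}{4k}$-kernel of the root's set therefore gives the next layer. Deleting a point changes one path, so all layers take time $O_k(n(\delta^{-1}\log n)^{O(k)})$.

Algorithm 2 makes $O_{k,\varepsilon}(\delta^{-k^2-kq}(\log n)^k)$ choices. Each leads to a nonnegative least squares problem (3) whose design matrix has $O_{k,\varepsilon}(d)$ columns and squared Frobenius norm

$$2\sum_j\big(\omega_j\|R\|_F^2+H^2\|U_{\omega_j}\|_F^2\big)+2H^2kn=O_{k,\varepsilon}(n/\delta^2).$$

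We run each call with failure probability $0.01$ divided by the number of calls. By Lemma 4, a call then takes time $O_{k,\varepsilon}(\delta^{-2}nd\log^2(n/\delta))$. Both algorithms thus fit within (4). If a failed random step makes a run exceed this bound, we abort it.

## 4 Lower Bounds

Theorem 1 has the right dependence on both $\delta$ and $n$, up to factors polynomial in $\log(1/\delta)$ and $\log\log n$.

**Theorem 4.** *For every $k\ge2$ there is a constant $C_k$ such that, for $0<\delta\le\frac14$ and $n\ge C_k\delta^{-k}$, there are $n$ points in $\mathbb R^{k-1}$ for which every $(1,\delta)$-inflation-coreset has size*

$$\Omega_k\Big(\delta^{-(k-2)/2}\,\frac{\log n}{\log(1/\delta)}\Big).$$

A standard coreset with $\varepsilon\le\frac12$ is a $(1,\delta)$-inflation-coreset for every $\delta$. Taking $\delta=\Theta_k(n^{-1/k})$ shows that it can need $\Omega_k(n^{(k-2)/(2k)})$ points. Hence polylogarithmic size is impossible for $k\ge3$ without inflation.

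The next result explains why the dictionary consists of averages. Original points do not suffice even for an error proportional to the variance.

**Theorem 5.** *Let $k=3$. There is an absolute constant $c>0$ such that, for every $\gamma\in(0,1)$ and all sufficiently large $n$, some data set $\mathcal X$ of $n$ points in dimension $O(\sqrt n)$ has the following properties. First, $\mathrm{OPT}_0(\mathcal X)\le\gamma\operatorname{Var}(\mathcal X)$. Second, if $\mathcal Y\subset\mathcal X$ has at most $c\sqrt{\gamma n}$ points, then every query $Q\subset\operatorname{conv}_c(\mathcal Y)$ has $\phi_{\mathcal X}(Q)\ge c\operatorname{Var}(\mathcal X)$.*

## 5 Conclusion

For a fixed number of archetypes and any fixed positive allowance of negative weight, archetypal analysis can be approximated within a factor $1+\varepsilon$ in near-linear time on arbitrary data. The proof summarizes the objective by a sample and the feasible region by averages. The result is theoretical: its constants grow at least exponentially with $k$ and $1/\varepsilon$, and we report no experiments. For archetypes that lie exactly in the convex hull, we prove only the bound with an additive term in Corollary 1(a).

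# Supplementary Material

## A Preliminaries

We use five published results.

**Fact 1** (Ghashami et al., 2016). In time $O(ndr)$ one can compute $F\in\mathbb R^{r\times d}$ with the following properties for every $j<r$, where $X_j$ is the best rank-$j$ approximation of $X$. First, $0\le|Xv|^2-|Fv|^2\le\|X-X_j\|_F^2/(r-j)$ for all unit vectors $v$. Second, projecting $X$ onto the top $j$ right singular vectors of $F$ leaves squared error at most $\frac r{r-j}\|X-X_j\|_F^2$.

Taking $j=k-1$ and projecting onto the top $k-1$ and the top $r$ right singular vectors of $F$ gives (2).

**Fact 2** (Agarwal et al., 2004; Chan, 2006). A set of $n$ points in $\mathbb R^p$ has a $\zeta$-kernel of size $O_p(\zeta^{-(p-1)/2})$, computable in time $O_p(n+\zeta^{-O(p)})$.

**Fact 3** (Li et al., 2001). Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudo-dimension $D$, and let $0<\nu\le\frac12$. If the sample size is at least a sufficiently large constant times $(D\log(1/\nu)+1)/(\eta^2\nu)$, then with probability at least $0.99$ the empirical means satisfy $|\hat{\mathbb E}g-\mathbb Eg|\le\eta(\hat{\mathbb E}g+\mathbb Eg+\nu)$ for all $g\in\mathcal G$.

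**Fact 4** (Goldberg and Jerrum, 1995). Suppose a family of sets has $v$ real parameters, and membership is a fixed Boolean combination of $b$ polynomial inequalities of degree at most $a$. Then its VC-dimension is at most $2v\log_2(8eab)$.

**Fact 5** (Basu et al., 1996). For $b$ polynomials of degree at most $a\ge2$ in $v$ variables, all realizable sign patterns can be listed, with a sample point for each, in $(ab)^{O(v)}$ operations. The same bound holds for eliminating the quantifiers from an existential conjunction of such sign conditions with one free variable.

We also need an algebraic description of $d(y,Q)$. For a nonempty $J\subset\{1,\dots,k\}$, let $g_J$ be the Gram determinant of the differences between one point of $\{z_j\}_{j\in J}$ and the others. Suppose $g_J>0$. By Cramer's rule, the projection of $y$ onto the affine hull of these points has barycentric coordinates $a_{J,j}/g_J$ and squared distance $h_J/g_J$ from $y$. Here $g_J$, $a_{J,j}$ and $h_J$ are polynomials of degree $O(k)$ in $y$ and $Q$. The point of $\operatorname{conv}(Q)$ nearest to $y$ lies in the relative interior of a simplex spanned by points of $Q$. Hence

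$$d(y,Q)^2=\min\{h_J/g_J:\ g_J>0\text{ and }a_{J,j}\ge0\text{ for all }j\in J\}.\tag{5}$$

The last tool is a form of randomized coordinate descent (Nesterov, 2012).

**Lemma 4.** *Let $G\in\mathbb R^{v\times b}$, $h\in\mathbb R^b$ and $\beta,p\in(0,1]$. Using*

$$\Big\lceil\big(v+\|G\|_F^2/\beta\big)\ln\frac{1+|h|^2}{\beta p}\Big\rceil$$

*steps of cost $O(b+\log v)$ each, we can find $c\ge0$ such that, with probability at least $1-p$,*

$$|cG-h|^2\le|c^*G-h|^2+\beta(1+|c^*|^2)\quad\text{for all }c^*\ge0.$$

*Proof.* Let $F(c)=|cG-h|^2+\beta|c|^2$, with minimizer $c^\circ$ over $c\ge0$. Let $\ell_i=|G_i|^2+\beta$, where $G_i$ is row $i$ of $G$. Start at $0$. In each step, choose $i$ with probability proportional to $\ell_i$ and minimize over $c_i\ge0$, maintaining the vector $cG-h$.

At the current point $c$, put $u=c^\circ-c$ and $\gamma_i=-u_i\partial_iF(c)-\beta u_i^2$. Strong convexity gives $F(c)-F(c^\circ)\le\sum_i\gamma_i$. Moving coordinate $i$ by $(\beta/\ell_i)u_i$ is feasible and decreases $F$ by exactly $(\beta/\ell_i)\gamma_i$. So each step multiplies the expected gap by at most $1-\beta/\sum_i\ell_i$. The initial gap is at most $|h|^2$, and the final expected gap is therefore at most $\beta p$. Markov's inequality gives $F(c)\le F(c^\circ)+\beta$ with probability at least $1-p$. $\square$

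## B Proof of Theorem 1

Summing over the layers gives $1\le S=O_k(\delta^{-(k-2)/2}\log n)$. For $\mathcal Y\in\{\mathcal X,\mathcal C\}$ and $t>0$, define

$$\psi_{\mathcal Y}(Q)=\sum_{y\in\mathcal Y}w(y)\,d(y\Pi,Q)^2,\qquad T_{\mathcal Y}(Q,t)=\sum_{y\in\mathcal Y}w(y)\min\{d(y\Pi,Q)^2,\ t\,s(y)\}.$$

The following lemma takes the place of a sensitivity bound. If one point is far from the inflated query, then many points are far from the query itself.

**Lemma 5.** *Let $t>32\Lambda'$. If $d(x\Pi,Q^\delta)^2>t\,s(x)$ for some $x\in\mathcal X$, then $T_{\mathcal X}(Q,t)>t/32$.*

*Proof.* Let $x\in L_\ell$. Since $|x\Pi-x\Pi'|\le\rho(x)$,

$$d(x\Pi',Q^\delta)^2\ge\tfrac12d(x\Pi,Q^\delta)^2-\rho(x)^2>\frac t{2\ell}.$$

Fix $i\le\ell$. The point $x$ was present when $L_i$ was chosen. Hence $x\Pi'=\sum_{y\in L_i}a_y\,y\Pi'$ is an affine combination with negative weight at most $\delta/k$, and $\sum_y|a_y|\le2$. Replace each $y\Pi'$ by its nearest point in $\operatorname{conv}(Q)$. By Lemma 1, the resulting combination lies in $\operatorname{conv}(Q^\delta)$. Therefore

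$$d(x\Pi',Q^\delta)\le2\max_{y\in L_i}d(y\Pi',Q).$$

So some $y_i\in L_i$ has $d(y_i\Pi',Q)^2>t/(8\ell)$, and hence $d(y_i\Pi,Q)^2>t/(16\ell)-\rho(y_i)^2$. Also $t\,s(y_i)\ge t/\ell$. Summing over the distinct points $y_1,\dots,y_\ell$ gives $T_{\mathcal X}(Q,t)>t/16-\Lambda'>t/32$. $\square$

**Residuals.** Let $R_{\mathcal C}$ have rows $\sqrt{w(x)}\,x(I-\Pi)$ for $x\in\mathcal C$. Then $R_{\mathcal C}^\top R_{\mathcal C}$ is an unbiased estimate of $R^\top R$. Since $|x(I-\Pi)|^2\le\rho(x)^2\le\Lambda's(x)$,

$$\mathbb E\|R_{\mathcal C}^\top R_{\mathcal C}-R^\top R\|_F^2\le\frac Sm\sum_x\frac{|x(I-\Pi)|^4}{s(x)}\le\frac{4S\Lambda^2}m.$$

The variance of $\|R_{\mathcal C}\|_F^2$ obeys the same bound. As $m\ge400Sk^2/\eta^4$, both deviations are at most $\eta^2\Lambda/k$ with probability at least $0.98$. Apply Lemma 2 with the rows of $Y$ and $A$ scaled by the square roots of the weights, and minimize over the mixture coefficients. Together with (2), this gives for all $Q$

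$$\big|\phi_{\mathcal Y}(Q)-\psi_{\mathcal Y}(Q)-\|R\|_F^2\big|\le\eta\,\psi_{\mathcal Y}(Q)+3\eta\Lambda,\qquad\mathcal Y\in\{\mathcal X,\mathcal C\}.\tag{6}$$

In particular, $\psi_{\mathcal X}\le2\phi_{\mathcal X}$ by (1).

**Uniform convergence.** Consider the functions $g_{Q,t}(x)=\min\{1,\ d(x\Pi,Q)^2/(t\,s(x))\}$. They are unchanged if $Q$ is moved by an orthogonal map that fixes the range of $\Pi$ pointwise. So we may confine $Q$ to a fixed subspace of dimension at most $r+k$, which leaves at most $k(r+k)+1$ parameters. By (5), comparing $g_{Q,t}(x)$ with a threshold takes $O(k2^k)$ polynomial inequalities of degree $O(k)$. Fact 4 bounds the pseudo-dimension by $O(k^2r)=O(k^3/\eta^2)$.

The true and empirical means of $g_{Q,t}$ are $T_{\mathcal X}(Q,t)/(tS)$ and $T_{\mathcal C}(Q,t)/(tS)$. Apply Fact 3 with $\nu=1/(2S)$. With probability at least $0.99$, for all $Q$ and $t$,

$$|T_{\mathcal C}(Q,t)-T_{\mathcal X}(Q,t)|\le\eta\big(T_{\mathcal C}(Q,t)+T_{\mathcal X}(Q,t)+t\big).\tag{7}$$

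Assume (6) and (7), and fix $Q$.

**First inequality.** Take $t>64\phi_{\mathcal X}(Q)$, so that $t>32\Lambda'$ by (1) and (2). Then $T_{\mathcal X}(Q,t)\le\psi_{\mathcal X}(Q)<t/32$. By Lemma 5, no term is truncated for the query $Q^\delta$. Apply (7) to $Q^\delta$, use $\psi_{\mathcal X}(Q^\delta)\le\psi_{\mathcal X}(Q)$, and let $t$ decrease to $64\phi_{\mathcal X}(Q)$. This gives

$$\psi_{\mathcal C}(Q^\delta)\le\psi_{\mathcal X}(Q)+O(\eta)\phi_{\mathcal X}(Q).$$

By (6) and (1), $\phi_{\mathcal C}(Q^\delta)\le(1+O(\eta))\phi_{\mathcal X}(Q)$.

**Second inequality.** Take $t>64\phi_{\mathcal X}(Q^\delta)$. We claim that $T_{\mathcal X}(Q,t)\ge\psi_{\mathcal X}(Q^\delta)$. If some $x$ satisfies the hypothesis of Lemma 5, then $T_{\mathcal X}(Q,t)>t/32\ge\psi_{\mathcal X}(Q^\delta)$. Otherwise, for every $x$, both $t\,s(x)$ and $d(x\Pi,Q)^2$ are at least $d(x\Pi,Q^\delta)^2$, and the claim holds term by term.

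Now use $\psi_{\mathcal C}(Q)\ge T_{\mathcal C}(Q,t)$ and (7), and let $t$ decrease. We obtain

$$\psi_{\mathcal C}(Q)\ge\psi_{\mathcal X}(Q^\delta)-O(\eta)\phi_{\mathcal X}(Q^\delta).$$

By (6) and (1), $\phi_{\mathcal C}(Q)\ge(1-O(\eta))\phi_{\mathcal X}(Q^\delta)$. A sufficiently large $c_0$ completes the proof. $\square$

## C Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Fix $\omega$. For a nonzero column $g\in\mathbb R^n$, let $g^*=\max\{cg:\|c\|_{(\omega)}\le1\}$. Since $\omega\le4n$ and $\|R\|_F\le1$, we have $|c|\le\|c\|_{(\omega)}\le3\sqrt n\,|c|$. Hence

$$|g|/(3\sqrt n)\le g^*\le|g|.\tag{8}$$

We first find $c$ with $\|c\|_{(\omega)}=1$ and $cg\ge g^*/10$. For each $u=2^{-i}|g|$ with $0\le i\le\lceil\log_2(3\sqrt n)\rceil$, apply Lemma 4 with $\beta=1$ to

$$(c^+\mathbf 1+c^-\mathbf 1)^2+\omega|cR|^2+16(cg/u-1)^2,\qquad c=c^+-c^-,\quad c^\pm\ge0.$$

The design matrix has squared Frobenius norm $O(n)$. By (8), one value of $u$ lies in $[g^*/2,\,g^*]$. For this $u$, scaling a maximizer for $g^*$ gives a point of objective value at most $1$ and Euclidean norm at most $1$. The output therefore has value at most $3$. It follows that $\|c\|_{(\omega)}\le\sqrt6$ and $cg\ge u/2$, so $cg/\|c\|_{(\omega)}\ge g^*/10$. Keep the nonzero output with the best ratio and normalize it.

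Now let $l=1,\dots,q$. Choose a nonzero $g_l\in E$ with $d_ig_l=0$ for all $i<l$, and let $d_l$ be the vector found above for $g_l$. Rescale $g_l$ so that $d_lg_l=1$, which gives $g_l^*\le10$. Let $D_\omega$ have rows $d_l$, and let $G$ have columns $g_l$.

The matrix $D_\omega G$ is unit lower triangular with entries bounded by $10$, so the entries of its inverse are bounded by $11^{q-1}$. Put $U_\omega=G(D_\omega G)^{-1}$. Its columns span $E$, and $D_\omega U_\omega=I$. Every entry of $cU_\omega$ is at most $q\,11^q\|c\|_{(\omega)}$ in absolute value, which proves property 3. The bound on the columns follows from (8).

Over all $\omega$ there are $O_{k,\varepsilon}(\log^2n)$ calls to Lemma 4. A union bound gives the stated time and probability. $\square$

*Proof of Theorem 2.* The blocks were counted in Section 3.2, and each has at most $2k(q+1)$ points. Assume that Lemma 3 and all calls in Algorithm 2 succeed.

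Let $Q\subset\operatorname{conv}_\tau(\mathcal X)$. Its points are the rows of $BX$, where $B=B^+-B^-$ and the nonnegative matrices $B^+$, $B^-$ have row sums $1+\tau$ and $\tau$. Choose a row-stochastic $A$ with $\phi_{\mathcal X}(Q)=\|X-ABX\|_F^2$.

**Choosing the block.** Write $A^\top A=V\operatorname{diag}(\sigma_1,\dots,\sigma_k)V^\top$ with $V$ orthogonal. Then $0\le\sigma_j\le n$. Let $b_j$ be row $j$ of $V^\top B$, so that

$$\|ABR\|_F^2=\sum_j\sigma_j|b_jR|^2 .$$

Put $\Phi=1+\|ABR\|_F^2$, and let $\omega_j$ be the least power of $1+\eta$ that is at least $\sigma_j/\Phi+\eta/k$. It belongs to $\mathcal M$. The rows of $B$ have $\ell_1$-norm at most $3$, so $\sum_j|b_jR|^2=\|BR\|_F^2\le9k$. Consequently

$$f_0:=\sum_j\omega_j|b_jR|^2\le(1+\eta)\Big(\frac{\|ABR\|_F^2}{\Phi}+9\eta\Big)\le2.\tag{9}$$

Thus $\|b_j\|_{(\omega_j)}\le3\sqrt k+\sqrt2\le4\sqrt k$. By Lemma 3, some net point $t_j$ is within $\xi$ of $b_jU_{\omega_j}$. Choose $\hat V$ within $\xi$ of $V$. Let $P$, $N$ and the block $W$ be the output for this choice.

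**The least squares problem has a good solution.** The rows of $(\hat VV^\top-I)B$ have $\ell_1$-norm at most $3\sqrt k\,\xi\le1$. Add the positive part of this matrix to $B^+$ and its negative part to $B^-$, and call the results $P^*$ and $N^*$. Then $\hat V^\top(P^*-N^*)=V^\top B$ exactly. Hence

$$f(P^*,N^*)\le f_0+H^2(k+18k^2)\xi^2\le f_0+\eta,\qquad\|P^*\|_F^2+\|N^*\|_F^2\le13k.$$

By Lemma 4, $f(P,N)\le f_0+2\eta\le4$. In particular, the row sums of $P$ and $N$ are within $2/H$ of $1+\tau$ and $\tau$, and $|c_jU_{\omega_j}-t_j|\le2/H$.

**Repairing the projection.** Define

$$e_j=(b_j-c_j)U_{\omega_j},\qquad b_j'=c_j+e_jD_{\omega_j},$$

and let $B'$ be the matrix for which $V^\top B'$ has rows $b_j'$. We have $|e_j|\le\xi+2/H$, so $\|e_j\|_1\le3\sqrt q/H$. Since $D_{\omega_j}U_{\omega_j}=I$, we also have $b_j'U_{\omega_j}=b_jU_{\omega_j}$. The columns of each $U_{\omega_j}$ span $E$, and therefore

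$$B'\mathbf 1=\mathbf 1,\qquad B'X\Pi=BX\Pi.\tag{10}$$

**Negative weight.** Let $K$ have rows $e_jD_{\omega_j}$. Then

$$B'=(P-N)+(V\hat V^\top-I)(P-N)+VK.$$

This expresses every row of $B'$ through the probability vectors $v/\|v\|_1$ that define $W$. By (10), the coefficients sum to one. The first term has negative weight at most $\tau+2/H$. The rows of $P+N$ sum to at most $4$, so the second term has absolute weight at most $4\sqrt k\,\xi$. The third has absolute weight at most $3\sqrt{kq}/H$. The total negative weight is at most $\tau+9\sqrt{kq}/H\le\tau+\delta$. Thus the rows of $B'X$ form a query $Q'\subset\operatorname{conv}_{\tau+\delta}(W)$.

**Error.** If $R=0$, then $Q'=Q$ by (10). Assume $\|R\|_F=1$. By Lemma 3, $\sqrt{\omega_j}\,|e_jD_{\omega_j}R|\le\|e_j\|_1$. The triangle inequality gives

$$\Big(\sum_j\omega_j|b_j'R|^2\Big)^{1/2}\le\sqrt{f_0+2\eta}+\eta.$$

Using $\sigma_j\le\Phi\omega_j$ and (9), we obtain

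$$\|AB'R\|_F^2=\sum_j\sigma_j|b_j'R|^2\le\|ABR\|_F^2+O(\eta)\Phi.\tag{11}$$

For $M\in\{B,B'\}$, let

$$F(M)=\|X\Pi-AMX\|_F^2+\|R\|_F^2=\|X\Pi-AMX\Pi\|_F^2+\|AMR\|_F^2+1.$$

Since $\Phi\le F(B)$, equations (10) and (11) give $F(B')\le(1+O(\eta))F(B)$. By Lemma 2, (1) and (2), $F(M)$ is within a factor $1+O(\eta)$ of $\|X-AMX\|_F^2$. Hence

$$\phi_{\mathcal X}(Q')\le\|X-AB'X\|_F^2\le(1+O(\eta))\phi_{\mathcal X}(Q).\qquad\square$$

## D Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Run both algorithms with $\varepsilon'=\varepsilon/7$ and $\delta'=\delta/12$. They both succeed with probability at least $0.9$. Let $\mathcal K$ consist of $\mathcal C$ and all dictionary points, the latter with weight zero. It has the stated size, and $\phi_{\mathcal K}=\phi_{\mathcal C}$.

Apply Definition 2 to an optimal query, and inflate the resulting $Q'$ by $\delta'$. By Lemma 1 and Definition 1, some block $W$ satisfies

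$$\min_{Q\subset\operatorname{conv}_{\tau+6\delta'}(W)}\phi_{\mathcal C}(Q)\le(1+\varepsilon')^2\,\mathrm{OPT}_\tau(\mathcal X).\tag{12}$$

Conversely, every $Q\subset\operatorname{conv}_{\tau+6\delta'}(\mathcal K)$ satisfies

$$Q^{\delta'}\subset\operatorname{conv}_{\tau+11\delta'}(\mathcal X),\qquad\phi_{\mathcal X}(Q^{\delta'})\le(1+\varepsilon')\phi_{\mathcal C}(Q).\tag{13}$$

Since $(1+\varepsilon')^3\le1+\varepsilon$, part (a) follows.

For (b), we solve the minimization in (12) exactly for every block, keep the best query, and inflate it by $\delta'$. Correctness follows from (12) and (13). It remains to bound the time.

For one block, the variables are the positive and negative coefficients of the archetypes. There are $v=2k|W|=O(k^3/\varepsilon^2)$ of them, and they range over a compact polytope. Take its linear constraints and, for each of the $m$ points of $\mathcal C$, the polynomials $g_J$, $a_{J,j}$ and $h_Jg_{J'}-h_{J'}g_J$ from (5). These are $O_{k,\varepsilon}(m)$ polynomials of degree $O(k)$. Their coefficients can be computed from inner products in time $O_{k,\varepsilon}(md)$.

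List their sign patterns by Fact 5. A pattern determines a minimizing set $J$ for every point. On its realization, $\phi_{\mathcal C}$ is therefore a single rational function. The $g_J$ do not depend on the point, so the denominator is a product of at most $2^k$ positive polynomials, and the degree is $O(k2^k)$.

Quantifier elimination gives the set of values taken on each feasible pattern. The union of these sets is compact, because $\phi_{\mathcal C}$ is continuous. We take its least element and use Fact 5 once more to find a point attaining it.

This costs $O_{k,\varepsilon}(d\,m^{O(v)})$ per block, where $m=O_{k,\varepsilon}(\delta^{-k}\log^2n)$. Every power of $\log n$ with an exponent depending only on $k$ and $\varepsilon$ is $O_{k,\varepsilon}(n)$. The total over all blocks is thus $O_{k,\varepsilon}(\delta^{-O(k^4/\varepsilon^2)}nd)$. The stored vectors $v/\|v\|_1$ of the best block give the coefficients of the output with respect to $\mathcal X$. $\square$

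*Proof of Corollary 1.* (a) Apply Theorem 3(b) with accuracy $\varepsilon/3$, $\tau=0$ and $\delta=\sqrt{\varepsilon\gamma}/2$. The coefficients give $z_j=(1+\delta)p_j-\delta p_j'$ with $p_j,p_j'\in\operatorname{conv}(\mathcal X)$. Replacing each $z_j$ by $p_j$ increases every distance by at most $\delta\operatorname{diam}(\mathcal X)$. Now use $(a+b)^2\le(1+\varepsilon/3)a^2+(1+3/\varepsilon)b^2$.

(b) Let $\delta=\varepsilon\gamma/(3\ln(e\Delta))$. The function $u(\tau)=\ln\mathrm{OPT}_\tau(\mathcal X)$ is nonincreasing and varies by at most $\ln\Delta$ on $[0,1]$. Hence

$$\int_\delta^1\big(u(\tau-\delta)-u(\tau)\big)\,d\tau\le\delta\ln\Delta.$$

The set on which $\tau<\delta$ or $u(\tau-\delta)-u(\tau)>\varepsilon/3$ thus has measure at most $\gamma$. For any other $\tau$, apply Theorem 3(b) at level $\tau-\delta$ with accuracy $\varepsilon/3$, and use $(1+\varepsilon/3)e^{\varepsilon/3}\le1+\varepsilon$. $\square$

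## E Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Choose a set $\mathcal U$ of $N=\Theta_k(\delta^{-(k-2)/2})$ unit vectors in $\mathbb R^{k-1}$ with pairwise inner products at most $1-2\delta$. Put $\theta=1/(4k)$ and $M=\lceil33N/(\theta\delta)^2\rceil$. Let $J$ be the largest integer with $2NM^J\le n$. Since $NM=O_k(\delta^{-k})$, a suitable $C_k$ gives $J\ge1$ and $J=\Omega_k(\log n/\log(1/\delta))$.

Level $j$ of the data, for $0\le j\le J$, consists of $M^j$ copies of $\theta^ju$ for every $u\in\mathcal U$. All remaining points are at the origin. We show that a $(1,\delta)$-inflation-coreset $\mathcal C$ contains a copy of every $\theta^ju$ with $j\ge1$, and so has at least $NJ$ points.

Suppose it misses $\theta^ju$, and rescale by $\theta^{-j}$. We identify a simplex with its tuple of vertices. Let $T$ be a regular simplex circumscribed about the unit ball, with $u$ as an outer facet normal. Let $Q=T\cap\{x:\langle x,u\rangle\le1-2\delta\}$. This is a regular simplex of inradius at most $1$, so $Q^\delta$ lies in $\{\langle x,u\rangle\le1-\delta\}$. Hence $\phi_{\mathcal X}(Q^\delta)\ge M^j\delta^2$.

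The simplex $Q$ contains the origin and all points of levels $j,\dots,J$ except $u$. A point $x$ of an earlier level has norm at least $4k$, while $T^\delta$ lies in the ball of radius $2k$. So $d(x,Q)\le|x|\le2d(x,T^\delta)$, and therefore $\phi_{\mathcal C}(Q)\le4\phi_{\mathcal C}(T^\delta)$. Both coreset inequalities now give

$$M^j\delta^2\le2\phi_{\mathcal C}(Q)\le8\phi_{\mathcal C}(T^\delta)\le16\phi_{\mathcal X}(T)\le16N\sum_{i\ge1}M^{j-i}\theta^{-2i}\le\frac{32NM^{j-1}}{\theta^2}.$$

This contradicts the choice of $M$. $\square$

*Proof of Theorem 5.* Let $M=\lfloor\sqrt{\gamma n}/2\rfloor$ and work in $\mathbb R^2\times\mathbb R^{3M}$. The triangle with vertices $v_1=(0,3)$, $v_2=(-3,-1)$, $v_3=(3,-1)$ contains the square $[-1,1]^2$. Let $e_{ji}$, for $j\le3$ and $i\le M$, be the standard basis of $\mathbb R^{3M}$, and let $\bar e_j=\frac1M\sum_ie_{ji}$. The data consist of the $3M$ outliers

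$$\big(v_j,\ \sqrt M(e_{ji}-\bar e_j)\big)$$

and of $n-3M$ points spread as evenly as possible over the corners $\{\pm1\}^2\times\{0\}$.

For large $n$, each corner has at least $n/5$ copies, and $n\le\operatorname{Var}(\mathcal X)\le3n$. The points $(v_j,0)$ are averages of outliers, so $\mathrm{OPT}_0(\mathcal X)\le3M^2\le\gamma\operatorname{Var}(\mathcal X)$.

No triangle inside the square contains all four corners. By compactness, there is an absolute $\theta\in(0,\frac1{10}]$ such that no planar triangle with vertices within $\theta$ of the square comes within $\theta$ of all four corners. Let $\mathcal Y$ have $s\le c\sqrt{\gamma n}\le3cM$ points, and suppose that a query $Q\subset\operatorname{conv}_c(\mathcal Y)$ comes within $\theta$ of all four corners.

Choose three points of $\operatorname{conv}(Q)$ within $\theta$ of three distinct corners. They span the affine hull of $Q$, and their planar parts form a uniformly nondegenerate triangle. Each $z\in Q$ has a bounded planar part, so it is an affine combination of these three points with bounded coefficients. Hence its component in $\mathbb R^{3M}$ has norm $O(1)$.

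Let $b$ be the vector of coefficients that $z$ places on the outliers. It has at most $s\le M/2$ nonzero entries. By the Cauchy–Schwarz inequality, the squared norm of that component is

$$M|b|^2-\sum_j\Big(\sum_ib_{ji}\Big)^2\ge(M-s)|b|^2\ge\frac M{2s}\|b\|_1^2 .$$

Thus $\|b\|_1=O(\sqrt c)$. The coefficients on the corners have absolute sum at most $1+2c$, so the planar part of $z$ is within $O(\sqrt c)$ of the square. For small $c$, projecting $Q$ onto the plane contradicts the choice of $\theta$.

Some corner is therefore farther than $\theta$ from $\operatorname{conv}(Q)$, and $\phi_{\mathcal X}(Q)\ge\theta^2n/5\ge\theta^2\operatorname{Var}(\mathcal X)/15$. Taking also $c\le\theta^2/15$ completes the proof. $\square$
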